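# Sharp Conditions for the Efficiency of Adaptive Capped Least Squares, up to Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Mao and Zhou showed that capped least squares with a diverging resistance parameter $\tau$ combines an asymptotically maximal breakdown point with full efficiency. Their efficiency theorem needs $p>4$ moments, $\tau\ge n^{1/(2p-6)}$ and $d\lesssim n^{1/3}$. It also assumes anti-concentration, local strong convexity and consistency. We remove these three assumptions and allow any $p\ge2$. If the leverages are bounded away from one and $\tau\gg n^{1/(2p-2)}$, then every global minimizer is asymptotically equivalent to least squares in every linear contrast. The design is otherwise arbitrary, $d/n$ may converge to any number below one, and the errors may be asymmetric, heteroscedastic and discrete. The condition on $\tau$ is necessary. We also find the exact thresholds for equivalence in norm and for equivalence without a leverage condition.

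**Keywords:** Bahadur representation, capped least squares, efficiency, heavy tails, leverage, proportional dimension.

## 1 Introduction

Consider the linear model
$$y_i=x_i^{\rm T}\beta^*+\epsilon_i,\qquad i=1,\dots,n,$$
with deterministic predictors $x_i\in\mathbb R^d$ and independent centered errors. Ordinary least squares (OLS) is efficient under normal errors, but one bad observation can move it arbitrarily far. Gervini and Yohai (2002) and Kong, Bondell and Wu (2018), among others, combine efficiency with a high breakdown point by refining a robust initial fit. Sun, Mao and Zhou (2021) obtain both in one stage. Their adaptive capped least squares (ACLS) estimator minimizes the sum of the squared residuals capped at $\tau^2$, where $\tau$ grows with $n$.

Their main efficiency result, Theorem 3.2 of that paper, is a linear expansion of the estimator. It assumes $p=4+\eta$ moments, $\tau\ge n^{1/(2+2\eta)}$, $n\gtrsim d^3$, and a bounded, well-conditioned design. It further assumes anti-concentration of the errors, local strong convexity of the population loss, and consistency. Consistency is proved there under a separability condition and $\tau^4d/n\to0$. This excludes the value $\tau=\sqrt n/\log\log n$ used in their experiments.

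Related results also restrict the dimension or the loss. Portnoy (1985) and Mammen (1989) reach roughly $d\ll n^{2/3}$. For nonconvex losses their results concern some root of the estimating equations, which need not be a global minimizer. Smucler (2016) proves normality of global minimizers of smooth bounded losses, essentially when $d^3/n\to0$ and the errors are symmetric and unimodal. Johansen and Nielsen (2016) and Jiao and Nielsen (2017) study the capped, or Huber-skip, loss and its iterated versions in fixed dimension. Zhou et al. (2018) and Sun, Zhou and Fan (2020) give Bahadur representations for the convex Huber loss with a diverging parameter when $d\ll n$. When $d$ is proportional to $n$, Lei, Bickel and El Karoui (2018) treat smooth convex losses under regularity conditions on a fixed design. Liu, Adhikari and Pandit (2026) treat message passing iterates for nonconvex losses under rotationally invariant random designs.

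We ask for which $\tau$, dimensions and designs the global minimizer of the capped loss is as efficient as OLS. For errors with $p\ge2$ bounded moments we obtain the following necessary and sufficient conditions.

| Designs | Equivalence to OLS | Condition |
|---|---|---|
| Leverages bounded away from one | in each contrast | $\tau\gg n^{1/(2p-2)}$ |
| The same, with dimension at most $d$ | in norm, up to $o_{\mathbb P}(n^{-1/2})$ | $\tau\gg n^{1/p}\wedge(n^{1/(2p-2)}\vee d^{1/(p-2)})$ |
| All designs | in either sense | $\tau\gg n^{1/p}$ |

The second row is for $p>2$, and its necessity is shown for $d\le n/3$. The first row is the main result. It implies that all contrasts are asymptotically normal once the largest leverage tends to zero, which is Huber's (1973) condition for OLS itself.

We write the problem as an $\ell_0$-penalized regression with mean shifts, as in She and Owen (2011). Analyses of sparse recovery on random supports usually assume incoherence (Candès and Plan, 2009; Tropp, 2010), which a leverage bound does not provide. We instead count the small sets of observations whose removal makes the design nearly singular. The encoding is in the spirit of Kleitman and Winston (1982). It uses a passage from eigenvectors to sign vectors, as in Bilu and Linial (2006), and the perceptron bound of Novikoff (1962).

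Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

**Notation.** The matrix $X$ has rows $x_i^{\rm T}$ and rank $d$. We put
$$\Sigma=X^{\rm T}X/n,\qquad H=X(X^{\rm T}X)^{-1}X^{\rm T},\qquad M=I_n-H,\qquad h=\max_iH_{ii}.$$
The Euclidean or spectral norm is $\|\cdot\|$, and $\|g\|_0$ counts the nonzero entries of $g$. For $D\subseteq[n]=\{1,\dots,n\}$, the vector $g_D$ equals $g$ on $D$ and zero elsewhere. We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded, $a_n\asymp b_n$ if also $b_n\lesssim a_n$, and $a_n\gg b_n$ if $a_n/b_n\to\infty$.

## 2 Methodology

**Definition 2.1 (ACLS).** Let $\ell_\tau(x)=\min(x^2,\tau^2)/2$. An ACLS estimator $\widehat\beta_\tau$ is any global minimizer of $\sum_i\ell_\tau(y_i-x_i^{\rm T}\beta)$ over $\beta\in\mathbb R^d$. It *rejects* observation $i$ if $|y_i-x_i^{\rm T}\widehat\beta_\tau|>\tau$.

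For data in general position, Theorem 2.3 of Sun, Mao and Zhou (2021) gives a breakdown point of at least $(1-d/n)/2-o(1)$, provided $\tau^2$ diverges relative to the mean squared clean error. This is asymptotically the largest value for a regression equivariant estimator. Our concern is therefore efficiency.

Let $S$ be the rejected set, and put $\widehat\gamma=(y-X\widehat\beta_\tau)_S$. We have $2\ell_\tau(x)=\min_g\{(x-g)^2+\tau^21(g\neq0)\}$. Hence $(\widehat\beta_\tau,\widehat\gamma)$ minimizes $\|y-X\beta-g\|^2+\tau^2\|g\|_0$ jointly in $(\beta,g)$. This is a minimum of finitely many least squares problems, so minimizers exist. Minimizing over $\beta$ first gives the following.

**Proposition 2.2.** *The vector $\widehat\gamma$ minimizes $\|M(\epsilon-g)\|^2+\tau^2\|g\|_0$ over $g\in\mathbb R^n$. Moreover, $M(\epsilon-\widehat\gamma)$ vanishes on $S$, and*
$$X(\widehat\beta_\tau-\widehat\beta_{\rm OLS})=-H\widehat\gamma.$$

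Two things make $\widehat\gamma$ hard to control. First, the rejected observations need not be those with large errors. In a one-way layout with two observations per group, either member of a discordant pair may be rejected. Second, rejecting a few observations can leave a nearly singular design. If one coefficient has predictor values $(1,1,\delta,\delta)$, the leverages are below $1/2$, yet rejecting the first two observations gives an error of order $1/\delta$. We show that the first effect is harmless and that the second is improbable.

## 3 Asymptotic Properties

The design, the dimension and the error distributions may depend on $n$. The constants in the next two assumptions do not.

**Assumption 1 (Moments).** The errors are independent, $\mathbb E\epsilon_i=0$, and $\mathbb E|\epsilon_i|^p\le m_p$ for some $p\ge2$.

**Assumption 2 (Leverage).** $h\le1-\kappa$ for some $\kappa\in(0,1)$.

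Assumption 2 covers every one-way layout with at least two observations per group. It also holds with probability tending to one for Gaussian designs with $\limsup d/n<1$.

Fix a deterministic $\tau_n>0$. Let $\mathcal M_n$ be the set of all ACLS estimators for all values $\tau\ge\tau_n$. Define $G_{ij}\ge0$ by
$$G_{ij}^2=\sum_{s\ge0}2^{-s}(\Pi^s)_{ij},\qquad\text{where }\ \Pi_{ij}=M_{ij}^2.$$
The rows of $\Pi$ sum to $M_{ii}\le1$, so $\sum_jG_{ij}^2\le2$. Our first result assigns to each rejected observation its own large error.

**Theorem 3.1 (Rejected Observations).** *Suppose Assumptions 1 and 2 hold and $\tau_n\ge n^{1/(2p-2)}/\log n$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Cn^{-c}$, where $C,c>0$ depend only on $(p,m_p,\kappa)$, on which the following holds. For every $\tau\ge\tau_n$ and every ACLS estimator $\widehat\beta_\tau$, there is an injection $i\mapsto j(i)$ from $S$ into $\{j:|\epsilon_j|>\kappa\tau_n/17\}$ such that*
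$$|\widehat\gamma_i|\le12\kappa^{-1}G_{i,j(i)}|\epsilon_{j(i)}|,\qquad i\in S.$$

For $r=1,2$, define
$$b_r=\max_i\mathbb E\{|\epsilon_i|^r1(|\epsilon_i|>\kappa\tau_n/17)\}.$$
Assumption 1 gives $b_r\lesssim\tau_n^{r-p}$.

**Theorem 3.2 (Bahadur Representation).** *Under the conditions of Theorem 3.1, for every $u\in\mathbb R^d$,*
$$\mathbb E\Big\{1_{\mathcal E}\sup_{\widehat\beta\in\mathcal M_n}|u^{\rm T}(\widehat\beta-\widehat\beta_{\rm OLS})|\Big\}\le\frac{17}{\kappa}\,b_1\sqrt{u^{\rm T}\Sigma^{-1}u},$$
*and*
$$\mathbb E\Big\{1_{\mathcal E}\sup_{\widehat\beta\in\mathcal M_n}\|\Sigma^{1/2}(\widehat\beta-\widehat\beta_{\rm OLS})\|\Big\}\le\frac{17}{\kappa}\,b_1+\frac{48}{\kappa}\sqrt{\frac{d\,b_2}{n}}.$$

The first bound has no dimension factor. Both bounds are uniform in $\tau\ge\tau_n$, so $\tau$ may be chosen from the data. For a larger $\tau_n$ no condition on the design is needed.

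**Proposition 3.3 (Arbitrary Designs).** *Under Assumption 1 alone, if $\tau_n\gg n^{1/p}$, then $\mathbb P(\mathcal M_n=\{\widehat\beta_{\rm OLS}\})\to1$.*

We can now state the main theorem. Put $\psi_\tau(x)=x1(|x|\le\tau)$, $\Sigma_\tau=n^{-1}\sum_i\mathbb P(|\epsilon_i|\le\tau)x_ix_i^{\rm T}$ and $\sigma_i^2=\mathbb E\epsilon_i^2$.

**Theorem 3.4 (Asymptotic Normality).** *Suppose Assumptions 1 and 2 hold and $\tau_n\gg n^{1/(2p-2)}$. Let $\widehat\beta_\tau$ be any ACLS estimator, where $\tau$ may be random and $\mathbb P(\tau\ge\tau_n)\to1$.*

*(i) For every deterministic sequence $u=u_n\ne0$,*
$$\sqrt n\,u^{\rm T}(\widehat\beta_\tau-\widehat\beta_{\rm OLS})\big/\sqrt{u^{\rm T}\Sigma^{-1}u}=o_{\mathbb P}(1).\tag{3.1}$$
*Also $\|\Sigma^{1/2}(\widehat\beta_\tau-\widehat\beta_{\rm OLS})\|=o_{\mathbb P}(\sqrt{d/n})$.*

*(ii) Suppose the $\sigma_i$ are bounded away from zero and the $\epsilon_i^2$ are uniformly integrable (the latter is automatic for $p>2$). Let $w=X(X^{\rm T}X)^{-1}u$. If $\|w\|_\infty/\|w\|\to0$, then*
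$$\frac{u^{\rm T}(\widehat\beta_\tau-\beta^*)}{(\sum_iw_i^2\sigma_i^2)^{1/2}}\leadsto\mathcal N(0,1).$$
*The condition on $w$ holds for every sequence $u$ when $h\to0$.*

*(iii) If also $d\ll\tau_n^{p-2}$ or $\tau_n\gg n^{1/p}$, then*
$$\sqrt n\,\|\Sigma^{1/2}(\widehat\beta_\tau-\widehat\beta_{\rm OLS})\|=o_{\mathbb P}(1).\tag{3.2}$$
*In that case, for $\tau=\tau_n$,*
$$\sqrt n(\widehat\beta_\tau-\beta^*)=\frac1{\sqrt n}\sum_{i=1}^n\Sigma_\tau^{-1}\psi_\tau(\epsilon_i)x_i+\Delta_n,\qquad\|\Sigma^{1/2}\Delta_n\|=o_{\mathbb P}(1).\tag{3.3}$$

When $\sigma_i=\sigma$ for all $i$, the variance in (ii) is $\sigma^2u^{\rm T}\Sigma^{-1}u/n$, so the estimator is fully efficient.

Expansion (3.3) is the one in Theorem 3.2 of Sun, Mao and Zhou (2021), and part (iii) contains their expansion. Indeed, their assumptions imply $\lambda_{\min}(\Sigma)\gtrsim1$, $h\lesssim d/n\to0$ and $\tau^{p-2}\gg\sqrt n\gg d$. With five moments, for example, they require $\tau\ge n^{1/4}$ and $d\lesssim n^{1/3}$. For these dimensions $\tau\gg n^{1/8}$ is now enough for (3.3). The same $\tau$ gives (3.1) with $d$ proportional to $n$. The choice $\tau=\sqrt n/\log\log n$ is covered for every $p>2$.

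Lastly, we show that the conditions cannot be weakened.

**Theorem 3.5 (Sharpness).** *Let $p\ge2$, and let $\tau\to\infty$ be deterministic. There are i.i.d. errors, with a law depending on $n$, that satisfy Assumption 1 with $m_p$ depending only on $p$ and have the following properties.*

*(i) If $\tau\lesssim n^{1/(2p-2)}$, then (3.1) fails in the location model, and $\sqrt n(\widehat\beta_\tau-\beta^*)$ has no centered normal limit.*

*(ii) If $n^{1/(2p-2)}\ll\tau\lesssim n^{1/p}$ and $\tau^{p-2}\lesssim d\le n/3$, then (3.2) fails for a design of dimension $d$ with $h\le1/3$.*

*(iii) If $n^{1/(2p-2)}\ll\tau\lesssim n^{1/p}$, then (3.1) fails for some $u$ and a design with $1-h\asymp n\tau^{2-2p}$.*

*Each failure occurs for every choice of global minimizer.*

By passing to subsequences, Proposition 3.3 and Theorems 3.4 and 3.5 give the table in Section 1, with $\kappa\le2/3$ in the second row. For $p>2$, the quantity $n\tau^{2-2p}$ in part (iii) may tend to zero arbitrarily slowly. Thus Theorem 3.4 fails if $h$ is allowed to approach one at any rate.

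## 4 Discussion

Over moment classes, the efficiency of ACLS for a contrast is decided by the truncation bias $\tau^{1-p}$, as in the location model. Dimension and design have no further effect while the leverages stay away from one. In particular, full efficiency is compatible with the asymptotically maximal breakdown point when $d$ is proportional to $n$.

The results have three limitations. They concern global minimizers, and we do not show that an efficient algorithm finds one. The thresholds are sharp over moment classes, so a particular error law may permit a smaller $\tau$. Finally, the constant in the bound on $\mathbb P(\mathcal E^c)$ is large, and we have not optimized it.

## References

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26.

Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37.

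Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. *Ann. Statist.* 30.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1.

Jiao, X. and Nielsen, B. (2017). Asymptotic analysis of iterated 1-step Huber-skip M-estimators with varying cut-offs. In *Analytical Methods in Statistics*. Springer.

Johansen, S. and Nielsen, B. (2016). Asymptotic theory of outlier detection algorithms for linear time series regression models. *Scand. J. Statist.* 43.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41.

Kong, D., Bondell, H. D. and Wu, Y. (2018). Fully efficient robust estimation, outlier detection and variable selection via penalized regression. *Statist. Sinica* 28.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172.

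Liu, S. X., Adhikari, T. and Pandit, P. (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*. arXiv:1605.00251.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Proc. Sympos. Math. Theory of Automata* 12.

Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Ann. Statist.* 13.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.* 106.

Smucler, E. (2016). Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.

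Sun, Q., Mao, R. and Zhou, W.-X. (2021). Adaptive capped least squares. arXiv:2107.00109.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115.

Tropp, J. A. (2010). The sparsity gap: uncertainty principles proportional to dimension. arXiv:1003.0415.

Zhou, W.-X., Bose, K., Fan, J. and Liu, H. (2018). A new perspective on robust M-estimation: finite sample theory and applications to dependence-adjusted multiple testing. *Ann. Statist.* 46.

# Appendix

In Section S.1, constants $C,c>0$ depend only on $(p,m_p,\kappa)$ and may change between occurrences. We take $n$ larger than such a constant. Smaller $n$ are covered by enlarging $C$ in Theorem 3.1.

## S.1 Proof for Rejected Observations

Put
$$L=\log n,\qquad\theta=L^{-3},\qquad\alpha=\frac1{8p},\qquad q=n^{-1/2-\alpha},\qquad\lambda=\frac1{1+\alpha}.$$
Let $a=\epsilon/\tau_n$, $T=\{j:|a_j|>\theta\}$ and $\xi=a_{T^c}$. For $D\subseteq[n]$, let $U_D$ be the span of the columns of $M$ indexed by $D$, and let $P_D$ be the orthogonal projector onto $U_D$. Fix a $1/2$-net $\mathcal V_D$ of the unit sphere of $U_D$, of size at most $5^{|D|}$. The maximum of a seminorm on that sphere is at most twice its maximum on $\mathcal V_D$.

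The definition of $G$ gives
$$G_{ij}=G_{ji},\qquad G_{jj}\ge1,\qquad\sum_jG_{ij}^2\le2,\qquad|M_{li}|G_{ij}\le2G_{lj}.\tag{S.1}$$
The last bound follows from $M_{li}^2G_{ij}^2\le\sum_s2^{-s}(\Pi^{s+1})_{lj}\le2G_{lj}^2$. It implies $|M_{lj}|\le2G_{lj}$. Define seminorms $|v|_j=\max_iG_{ij}|v_i|$. Then
$$|v_j|\le|v|_j,\qquad\sum_j|v|_j^2\le2\|v\|^2,\qquad\sum_j|v|_j\le\sqrt{2n}\,\|v\|.\tag{S.2}$$

Next we round the large errors. Let
$$z_*=n^{1/p-1/(2p-2)+1/(20p)},\qquad\mathcal Z=\{2^s\theta:s=1,2,\dots\}\cap(0,z_*].$$
Then $|\mathcal Z|\le2L$. For $j\in T$, let $z_j$ be the least element of $\mathcal Z$ that is at least $|a_j|$. Put $z_j=0$ if there is no such element or if $j\notin T$. The $z_j$ are independent, and
$$\mathbb P(z_j=z)\le\pi(z):=m_p\Big(\frac{2}{\tau_nz}\Big)^p\quad(z\in\mathcal Z),\qquad\sum_{z\in\mathcal Z}z^r\pi(z)\le q\quad(0\le r\le4).\tag{S.3}$$
To check the second bound, note that $\tau_n^{-p}\le L^pn^{-1/2-1/(2p-2)}$ and $z^{r-p}\le\theta^{-p}+z_*^{(4-p)_+}$. Since $(4-p)(p-2)\le1$, we have $z_*^{(4-p)_+}\le n^{1/(4p-4)+1/(10p)}$. Finally, $1/(4p-4)-1/(10p)>\alpha$.

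Define
$$N(j,z)=\{i:zG_{ij}>L^{-1}\},\qquad N_j=N(j,z_j).$$
We need two lemmas, which are proved in Section S.1.1. The first does not use Assumption 2.

**Lemma S.1.** *With probability at least $1-Cn^{-c}$, the following hold.*

*(a) $|a_j|\le z_j<2|a_j|$ for all $j\in T$.*

*(b) For every $i$, the sum $\sum_jz_jG_{ij}$ with one largest term omitted is at most $4L^{-2}$.*

*(c) $\|P_D\xi\|\le2L^{-2}\sqrt{|D|}$ for every $D$.*

*(d) $\sum_j\min\{z_j|v|_j,\theta/\sqrt{|D|}\}\le4L^{-2}\sqrt{|D|}$ for every nonempty $D$ and every $v\in\mathcal V_D$.*

**Lemma S.2 (Decomposition).** *With probability at least $1-Cn^{-c}$, the following holds for every $S\subseteq[n]$. There are $A\subseteq S$ and $B\subseteq T$ with $|B|\le\lambda|A|$ such that, for $D=A\cup B$:*

*(a) $f^{\rm T}(M-P_D)f\ge\kappa\|f\|^2/4$ for every $f$ supported on $S\setminus A$.*

*(b) For every unit vector $v\in U_D$ and every $s$, the $s$-th largest of the numbers $z_j|v|_j$, $j\notin B$, is less than $\theta/\sqrt s$.*

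*(c) Each $N_j$ with $j\notin B$ contains at most one element of $S\setminus A$.*

**Proof of Theorem 3.1.** Let $\mathcal E$ be the event on which the conclusions of both lemmas hold. By Lemma S.1(b), the sets $N_j$ are disjoint, and
$$\sum_{j'\ne j}z_{j'}G_{ij'}\le4L^{-2}\quad(i\in N_j),\qquad\sum_{j:\,i\notin N_j}z_jG_{ij}\le2L^{-1}\quad(i\in[n]).\tag{S.4}$$
Lemma S.1(c) with $D=\{i\}$ gives $\|M\xi\|_\infty\le2L^{-2}$.

Fix $\tau\ge\tau_n$ and a global minimizer with rejected set $S$. Put $\gamma=\widehat\gamma/\tau_n$ and $t=\tau^2/\tau_n^2\ge1$. By Proposition 2.2, $\gamma$ minimizes
$$F(g)=\|M(a-g)\|^2+t\|g\|_0.$$
Take $A,B,D$ from Lemma S.2, and put $k=|A|+|B|$ and $P=P_D$. Split $S\setminus A$ into
$$R=(S\setminus A)\cap\bigcup_{j\notin B}N_j,\qquad O=S\setminus(A\cup R).$$
For $i\in R$, let $j(i)$ be the index with $i\in N_{j(i)}$. This map is injective by Lemma S.2(c). Put $\omega_i=z_{j(i)}G_{i,j(i)}$, so that $\omega_i>L^{-1}$. We compare $\gamma$ with a vector supported on $R\cup B$.

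*Step 1: errors outside $B$ have little effect on $U_D$.* We claim that
$$\sum_{j\notin B}z_j|v|_j\le L^{-1}\sqrt k\,\|v\|,\qquad v\in U_D.\tag{S.5}$$
We may assume $D\neq\emptyset$. Let $v\in\mathcal V_D$. By Lemma S.2(b), the $|D|$ largest terms sum to at most $2\theta\sqrt{|D|}$, and each other term is below $\theta/\sqrt{|D|}$. Lemma S.1(d) then bounds the whole sum by $6L^{-2}\sqrt{|D|}$. The left side of (S.5) is a seminorm, so the claim follows.

*Step 2: the competitor.* Put $a'=a-a_B=\xi+a_{T\setminus B}$. For $l\in R$, (S.1) and (S.4) give
$$\sum_{i\in R\setminus\{l\}}|M_{li}|\omega_i\le8L^{-2}\le\frac\kappa2\omega_l,\qquad|(Ma')_l|\le2L^{-2}+2\omega_l+8L^{-2}\le3\omega_l.$$
Since $M_{ll}\ge\kappa$, the principal submatrix $M_{RR}$ is strictly diagonally dominant with weights $\omega$. Hence there is a unique $\phi$ supported on $R$ such that
$$r:=M(a'-\phi)\quad\text{vanishes on }R.$$
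At an index $l$ maximizing $|\phi_l|/\omega_l$, the equation $r_l=0$ gives $\kappa|\phi_l|\le3\omega_l+\kappa|\phi_l|/2$. Therefore
$$|\phi_i|\le6\omega_i/\kappa,\qquad i\in R.\tag{S.6}$$

An index $l\in O$ lies in no $N_j$ with $j\notin B$. So (S.1), (S.4) and (S.6) give
$$|r_l|\le2L^{-2}+(2+12/\kappa)\sum_{j\notin B}z_jG_{lj}\le CL^{-1}.$$
For a unit vector $v\in U_D$ we have $Mv=v$. Lemma S.1(c), (S.5) and (S.6) therefore give
$$|\langle v,r\rangle|\le\|P\xi\|+(1+6/\kappa)\sum_{j\notin B}z_j|v|_j\le CL^{-1}\sqrt k.$$
We have shown that
$$\|r_{S\setminus A}\|\le CL^{-1}\sqrt{|O|},\qquad\|Pr\|\le CL^{-1}\sqrt k.\tag{S.7}$$
The competitor $g=a_B+\phi$ satisfies $F(g)\le\|r\|^2+t(|R|+|B|)$.

*Step 3: comparison.* Write $M(a-\gamma)=r-e$, where
$$e=Mf+v,\qquad f=\gamma_{S\setminus A}-\phi,\qquad v=M(\gamma_A-a_B)\in U_D.$$
The matrix $M-P$ is an orthogonal projector, and $(M-P)e=(M-P)f$. Lemma S.2(a) gives $\|f\|\le2\kappa^{-1/2}\|e\|$. Hence also $\|v\|\le\|e\|+\|f\|\le C\|e\|$. By (S.7),
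$$\langle r,e\rangle=\langle r,f\rangle+\langle r,v\rangle\le CL^{-1}\sqrt{|O|+k}\,\|e\|.$$
Completing the square, we obtain $\|r-e\|^2\ge\|r\|^2-CL^{-2}(|O|+k)$.

Now $F(\gamma)\le F(g)$ and $|S|=|A|+|O|+|R|$. Together with $|B|\le\lambda|A|$, this gives
$$(1-\lambda)(|A|+|O|)\le t(|A|+|O|-|B|)\le CL^{-2}(|A|+|O|).$$
For large $n$ it follows that $A=O=\emptyset$, and hence $B=\emptyset$.

Thus $S=R$ and $a'=a$. Since $M(a-\gamma)$ vanishes on $S$, uniqueness gives $\gamma=\phi$. By (S.6) and Lemma S.1(a), every $i\in S$ satisfies
$$1<|\gamma_i|\le12\kappa^{-1}G_{i,j(i)}|a_{j(i)}|.$$
Finally, $G_{ij}\le\sqrt2$ and $12\sqrt2<17$, so $|a_{j(i)}|>\kappa/17$. $\square$

### S.1.1 Proof of Technical Results

**Proof of Lemma S.1.** Part (a) fails with probability at most
$$\sum_j\mathbb P(|a_j|>z_*/2)\le m_p(2L)^pn^{-1/20}.$$

For independent $W_j\in[0,b]$, the inequality $e^x\le1+2x$ on $[0,1]$ and Markov's inequality give
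$$\mathbb P\Big(\sum_jW_j>2\sum_j\mathbb EW_j+bx\Big)\le e^{-x}.\tag{S.8}$$
We also use that $q\sqrt n=n^{-\alpha}$ is smaller than any fixed power of $1/L$.

For (b), we have $\sum_j\mathbb P(z_jG_{ij}>\theta)\le2q/\theta^2$ by (S.1) and (S.3). So the probability that some $i$ has two terms above $\theta$ is at most $4nq^2/\theta^4=4L^{12}n^{-2\alpha}$. Apply (S.8) to $W_j=\min(z_jG_{ij},\theta)$ with $x=3L$. These variables have total mean at most $q\sqrt{2n}$. Their sum is therefore at most $4\theta L$, except with probability $n^{-3}$. A union bound over $i$ proves (b).

For (c) and (d), fix $D$ with $|D|=k\ge1$, and fix $v\in\mathcal V_D$. The errors are centered, so $\|\mathbb E\xi\|\le\sqrt n\,m_p\tau_n^{-p}\theta^{1-p}\le q\sqrt n$. Hoeffding's inequality gives
$$|\langle v,\xi\rangle|\le q\sqrt n+\theta\sqrt{6kL}\le\theta L\sqrt k,$$
except with probability $2n^{-3k}$. The summands in (d) have total mean at most $q\sqrt{2n}$ by (S.2). By (S.8) with $b=\theta/\sqrt k$ and $x=3kL$, the bound in (d) fails with probability at most $n^{-3k}$. There are at most $(5n)^k$ pairs $(D,v)$. Summing over $k$ completes the proof. $\square$

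The proof of Lemma S.2 rests on two counting lemmas. The first says that a nearly dependent set of columns contains a subset that can be described by naming about half of its elements.

**Lemma S.3.** *For every orthogonal projector $Q$ on $\mathbb R^n$ there are families $\mathcal A_s(Q)$ of $s$-element subsets of $[n]$, $s\ge2$, with $|\mathcal A_s(Q)|\le n^{s/2}L^{Cs}$ and the following property. If $Q_{ii}\ge\kappa/2$ for all $i\in I$ and $\lambda_{\min}(Q_{II})<\kappa/4$, then $I$ contains a member of some $\mathcal A_s(Q)$.*

**Proof.** For such a set $I$, some unit vector $v$ supported on $I$ has $|\sum_{i\ne l}Q_{il}v_iv_l|>\kappa/4$. Averaging over random bipartitions gives $I=I_1\sqcup I_2$ with $|v_{I_1}^{\rm T}Qv_{I_2}|>\kappa/16$.

Every vector $u$ with $\|u\|\le1$ can be written as $u=\int_0^1u^{(x)}\,dx$, where $u^{(x)}_i=\operatorname{sign}(u_i)1(|u_i|>x)$. Moreover,
$$\int_0^1\|u^{(x)}\|\,dx\le\int_0^1\min(\sqrt n,1/x)\,dx\le L.$$
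Apply this to $v_{I_1}$ and $v_{I_2}$. We obtain nonzero $f,g\in\{0,\pm1\}^n$, with disjoint supports $J,K\subseteq I$, such that
$$\rho:=\frac{f^{\rm T}Qg}{\sqrt{|J||K|}}\ge\rho_0:=\frac{\kappa}{16L^2}.$$
Choose such a pair to maximize $\rho$. By symmetry we may assume $|J|\le|K|$. Setting $g_i$ to zero for some $i\in K$ leaves a value of $f^{\rm T}Qg$ that is at most $\rho\sqrt{|J|(|K|-1)}$. Hence every $i\in K$ satisfies
$$|(Qf)_i|\ge\rho\sqrt{|J|}\big(\sqrt{|K|}-\sqrt{|K|-1}\big)\ge\frac{\rho_0}2\sqrt{|J|/|K|}.$$
Since $\|Qf\|^2\le|J|$, at most $4|K|/\rho_0^2$ indices in $[n]$ satisfy the last bound. Given $f$ and $|K|$, there are thus at most $(4e/\rho_0^2)^{|K|}$ possible sets $K$.

Let $\mathcal A_s(Q)$ consist of all sets $J\cup K$ of size $s$ that arise in this way from some $I$. There are at most $(2n+1)^{s/2}$ choices of $f$, because $|J|\le s/2$. This gives the stated bound. $\square$

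Given $D$, call an index $i$ a *candidate* if $(P_D)_{ii}>\kappa/2$. Call a pair $(j,z)\in[n]\times\mathcal Z$ a *candidate* if
$$z^2\sum_iG_{ij}^2(P_D)_{ii}>L^{-8}.$$
Let $\mathcal B_s(D)$ be the family of $s$-element sets $K$ of non-candidate pairs for which some unit vector $v\in U_D$ satisfies $z|v|_j\ge\theta/\sqrt s$ for all $(j,z)\in K$. These definitions do not involve the errors.

**Lemma S.4.** *For all $D$ and $s\ge1$,*
$$\sum_{K\in\mathcal B_s(D)}\ \prod_{(j,z)\in K}\pi(z)\le(qL^C)^s.$$

**Proof.** Take $K\in\mathcal B_s(D)$ with its vector $v$, and put $\mu=\theta/\sqrt s$. Let $\mathbf e_i$ be the standard basis vectors. For $(j,z)\in K$, choose an index $i$ and a sign so that $f_{j,z}=\pm zG_{ij}P_D\mathbf e_i$ satisfies $\langle v,f_{j,z}\rangle=z|v|_j\ge\mu$. The pair is not a candidate, so $\|f_{j,z}\|\le L^{-4}$.

Start with $u=0$. While some $(j,z)\in K$ has $\langle u,f_{j,z}\rangle\le L^{-8}$, add that vector $f_{j,z}$ to $u$. After $m$ additions,
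$$m\mu\le\langle v,u\rangle\le\|u\|\le\sqrt{3m}\,L^{-4}.$$
So the procedure stops after at most $3L^{-8}/\mu^2=3s/L^2$ additions, with $0<\|u\|\le3L^{-8}/\mu$. As $u\in U_D$, the final vector satisfies
$$z|u|_j\ge\langle u,f_{j,z}\rangle>L^{-8}\ge\mu\|u\|/3,\qquad(j,z)\in K.$$

Each added vector belongs to a list of at most $2n^2|\mathcal Z|$ vectors that depends only on $D$. Hence there are at most $(n^3)^{3s/L^2}\le e^s$ possible outputs $u$. Fix one of them. By (S.2) and (S.3), the sum of $\pi(z)$ over all pairs with $z|u|_j\ge\mu\|u\|/3$ is at most
$$\sum_{j,z}\pi(z)\frac{9z^2|u|_j^2}{\mu^2\|u\|^2}\le\frac{18qs}{\theta^2}.$$
The $s$-element sets of such pairs contribute at most $(18qs/\theta^2)^s/s!\le(18eq/\theta^2)^s$. Multiplying by $e^s$ proves the lemma. $\square$

**Proof of Lemma S.2.** Given $S$, we build $A$ and $B$ from empty sets by four moves. At each stage put $D=A\cup B$ and $Q=M-P_D$. Since $U_D$ only grows, a candidate remains a candidate. Fix an ordering of all indices and pairs. Move 1 has priority over the others.

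1. If some candidate has not yet been examined, examine the first one. An index $i$ is accepted, and added to $A$, if $i\in S\setminus A$. A pair $(j,z)$ is accepted, and $j$ is added to $B$, if $j\notin B$ and $z_j=z$.
2. If (a) fails, add to $A$ a subset of $S\setminus A$ that belongs to some $\mathcal A_s(Q)$.
3. If (b) fails for some $v$ and $s$, add to $B$ a set $K$ of $s$ indices $j\notin B$ with $z_j|v|_j\ge\theta/\sqrt s$.
4. If (c) fails for some $j$, add $j$ to $B$ and add two elements of $N_j\cap(S\setminus A)$ to $A$.

Suppose Move 1 is unavailable. Then no $i\in S\setminus A$ is a candidate, so $Q_{ii}\ge\kappa/2$ on $S\setminus A$. Hence Lemma S.3 supplies the set required in Move 2. Likewise, no pair $(j,z_j)$ with $j\notin B$ and $z_j>0$ is a candidate. So in Move 3 the set $\{(j,z_j):j\in K\}$ belongs to $\mathcal B_s(D)$.

The construction terminates, and then (a)–(c) hold. It remains to show that, with high probability, no run for any $S$ ends with $|B|>\lambda|A|$.

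*Encoding a run.* Consider runs that end with $|A|=k_1$ and $|B|=k_2$, and put $k=k_1+k_2$. We have $\operatorname{tr}P_D\le k$. So at most $2k/\kappa$ indices ever become candidates. By (S.1), for each $z$ at most $2kz^2L^8$ pairs $(j,z)$ ever become candidates. The *record* of a run consists of:

- the positions of the accepted indices in the sequence of examined indices;
- for each $z$, the positions of the accepted pairs in the sequence of examined pairs with second entry $z$;
- the sequence of types and sizes of Moves 2–4, where the size is the increase in $|A|+|B|$;
- the choice made in each of these moves: a member of $\mathcal A_s(Q)$, a member of $\mathcal B_s(D)$, or a pair $(j,z)$ with two elements of $N(j,z)$.

The design and the record determine the run, without knowledge of $S$ or of the errors. To replay it, examine the first unexamined candidate whenever there is one, and read its acceptance from the recorded positions. Otherwise perform the next recorded move.

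In particular, the record specifies the set $B$ and a value $\bar z_j$ of $z_j$ for each $j\in B$. By independence, the probability that the record arises for some $S$ is at most its *weight* $\prod_{j\in B}\pi(\bar z_j)$.

*Summing the weights.* The first item of the record has at most $2^{2k/\kappa}$ possibilities, and the third has at most $6^k$. The third item and $k_2$ determine the number $m$ of pairs accepted in Move 1. The total weight of the possibilities for the second item is at most
$$\frac1{m!}\Big(\sum_z2kz^2L^8\pi(z)\Big)^m\le\frac{(2kqL^8)^m}{m!}\le e^k(2qL^8)^m.$$
With these items fixed, sum over the choices in the fourth item one move at a time. Whatever the current state, the moves contribute at most the following factors:

- Move 2 of size $s$ contributes $n^{s/2}L^{Cs}$, by Lemma S.3.
- Move 3 of size $s$ contributes $(qL^C)^s$, by Lemma S.4.
- Move 4 contributes $\sum_{j,z}\pi(z)|N(j,z)|^2\le4nqL^4$, by (S.3) and $|N(j,z)|\le2z^2L^2$.

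Up to powers of $L$, each element of $A$ thus contributes at most $n^{1/2}$, and each element of $B$ contributes $q$. The total weight of these records is therefore at most
$$L^{C(k_1+k_2)}\,n^{k_1/2}q^{k_2}.$$
If $k_2>\lambda k_1$, then $k_2\ge1$ and $k_1<(1+\alpha)k_2\le2k_2$. The last display is then at most $(L^{3C}n^{-\alpha/2})^{k_2}$. Summing over all such $(k_1,k_2)$ gives $O(n^{-\alpha/3})$. $\square$

## S.2 Proofs for Asymptotic Normality

**Proof of Theorem 3.2.** Put $Y_j=|\epsilon_j|1(|\epsilon_j|>\kappa\tau_n/17)$. Let $w$ lie in the column space of $X$. On $\mathcal E$, Proposition 2.2 and Theorem 3.1 give, for all $\widehat\beta\in\mathcal M_n$,
$$|\langle w,X(\widehat\beta-\widehat\beta_{\rm OLS})\rangle|=|\langle w,\widehat\gamma\rangle|\le\frac{12}\kappa\sum_jY_j|w|_j.\tag{S.9}$$
By (S.2), the sum has mean at most $\sqrt{2n}\,b_1\|w\|$. Taking $w=X(X^{\rm T}X)^{-1}u$, for which $n\|w\|^2=u^{\rm T}\Sigma^{-1}u$, proves the first bound.

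For the second bound we use the vector contraction inequality of Maurer (2016). Let $f_j$ be real functions and $\Phi_j$ be $\mathbb R^n$-valued functions on a countable set, with $|f_j(w)-f_j(w')|\le\|\Phi_j(w)-\Phi_j(w')\|$. Then, for independent uniform signs $\varsigma_j$ and $\varsigma_{ji}$,
$$\mathbb E\sup_w\sum_j\varsigma_jf_j(w)\le\sqrt2\,\mathbb E\sup_w\sum_{j,i}\varsigma_{ji}\Phi_j(w)_i.$$
Apply it conditionally on $Y$, over a countable dense subset of the unit ball of the column space of $X$. Take $f_j(w)=Y_j|w|_j$ and $\Phi_j(w)=(Y_jG_{ij}w_i)_i$. Together with symmetrization, this gives
$$\mathbb E\sup_w\sum_jY_j|w|_j\le\sqrt{2n}\,b_1+2\sqrt2\,\mathbb E\|H\chi\|,\qquad\chi_i=\sum_j\varsigma_{ji}Y_jG_{ij}.$$
The $\chi_i$ are centered and uncorrelated, with variance at most $2b_2$. Hence $\mathbb E\|H\chi\|^2\le2db_2$, and the right side is at most $\sqrt{2n}\,b_1+4\sqrt{db_2}$. Combine this with (S.9) and $\|X\beta\|=\sqrt n\,\|\Sigma^{1/2}\beta\|$. $\square$

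**Proof of Proposition 3.3.** We keep the notation of Section S.1. Lemma S.1 applies because $p\le2p-2$. For large $n$ we have $\mathbb P(j\in T)\le L^{3p}/n$. With probability tending to one, $|T|\le L^{3p+1}$ and $\|a\|_\infty\le1/4$.

If $|D|=k\ge1$, then at most $kn^{1/4}$ indices $j$ have $(P_D)_{jj}>n^{-1/4}$. The probability that at least $2k$ of them lie in $T$ is at most
$$\frac{(kL^{3p}n^{-3/4})^{2k}}{(2k)!}\le(2L^{3p}n^{-3/4})^{2k}.$$
The sum of this bound over all nonempty $D$ tends to zero. Split $a$ into $\xi$, the coordinates of $T$ with $(P_D)_{jj}>n^{-1/4}$, and the other coordinates of $T$. With probability tending to one, every nonempty $D$ then satisfies
$$\|P_Da\|\le2L^{-2}\sqrt{|D|}+\tfrac14\sqrt{2|D|}+L^{3p+1}n^{-1/8}<\sqrt{|D|}.$$
A vector $g$ with support $D$ has $F(g)\ge\|Ma\|^2-\|P_Da\|^2+t|D|>F(0)$. So $\widehat\gamma=0$ for all $\tau\ge\tau_n$. $\square$

**Proof of Theorem 3.4.** We have $\sqrt n\,b_1\lesssim\sqrt n\,\tau_n^{1-p}\to0$. If $p>2$, then also $b_2\to0$, and (i) follows from Theorem 3.2. If $p=2$, then (i) follows from Proposition 3.3.

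For (ii), write $u^{\rm T}(\widehat\beta_{\rm OLS}-\beta^*)=\sum_iw_i\epsilon_i$. Uniform integrability, the lower bound on the $\sigma_i$ and $\|w\|_\infty/\|w\|\to0$ give Lindeberg's condition. Now apply (3.1). The last assertion follows from $|w_i|=|(Hw)_i|\le\sqrt h\,\|w\|$.

In (iii), if $d\ll\tau_n^{p-2}$, then $db_2\to0$ and Theorem 3.2 gives (3.2). In the other case Proposition 3.3 gives (3.2).

To prove (3.3), put $V=X\Sigma^{-1/2}/\sqrt n$, $\Gamma=\Sigma^{1/2}\Sigma_\tau^{-1}\Sigma^{1/2}$ and $\zeta_i=\epsilon_i-\psi_\tau(\epsilon_i)$. Then
$$\Sigma^{1/2}\Delta_n=\sqrt n\,\Sigma^{1/2}(\widehat\beta_\tau-\widehat\beta_{\rm OLS})+\Gamma V^{\rm T}\zeta+(I_d-\Gamma)V^{\rm T}\epsilon.$$
Since $(1-m_p\tau^{-p})\Sigma\preceq\Sigma_\tau\preceq\Sigma$, we have $\|I_d-\Gamma\|\lesssim\tau^{-p}$. The columns of $V$ are orthonormal, so the last term is $O_{\mathbb P}(\sqrt d\,\tau^{-p})=o_{\mathbb P}(1)$. For the middle term, $\mathbb E\|V^{\rm T}\zeta\|^2\le nb_1^2+db_2\to0$ in the first case. In the second case, $\zeta=0$ with probability tending to one. $\square$

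## S.3 Proof for Sharpness

**Proof of Theorem 3.5.** By equivariance, take $\beta^*=0$. Let $\varsigma_i$ be uniform signs, let $I_i$ be Bernoulli with mean $\tau^{-p}$, and let $W_i$ be uniform on $[1,2]$, all independent. Put
$$\epsilon_i=\varsigma_i+3\tau I_iW_i-\nu,\qquad\nu=\tfrac92\tau^{1-p}.$$
These errors are centered, and for large $\tau$ their $p$-th moments are bounded in terms of $p$. Call $\epsilon_i$ *large* if $I_i=1$ and *regular* otherwise. Regular errors equal $\pm1-\nu$. Large errors lie in $[3\tau-2,6\tau+1]$.

We use two facts. First, let $N$ be a sum of independent Bernoulli variables with $\mathbb EN\gtrsim1$. By the Paley–Zygmund inequality, $\mathbb P(N\ge\mathbb EN/2)$ is bounded away from zero.

Second, consider a location sample with $n_0\ge1$ regular errors and $n_1\le n_0/2$ large errors. For large $\tau$, its unique ACLS estimator is the mean of the regular observations. Indeed, twice the loss at that mean is at most $n_0+n_1\tau^2$. At a point whose distance from some regular observation is at least $\tau$, twice the loss is at least $n_0(\tau-2)^2$, which is larger. Every other point rejects exactly the large errors, and the claim follows.

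(i) By the second fact and the central limit theorem,
$$\sqrt n\,\widehat\beta_\tau+\sqrt n\,\nu\leadsto\mathcal N(0,1).$$
The shift $\sqrt n\,\nu$ is bounded away from zero, so there is no centered normal limit. On the other hand, $\sqrt n\,\widehat\beta_{\rm OLS}$ is centered and has bounded variance. It is therefore tight, and all its subsequential limits have mean zero. Thus (3.1) fails.

(ii) Take a one-way layout with $d$ groups of sizes $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$. Then $h\le1/3$. By the second fact, a group of size $m$ with exactly one large error contributes at least $\tau^2/m$ to $\|X(\widehat\beta_\tau-\widehat\beta_{\rm OLS})\|^2$.

We have $m\tau^{-p}\lesssim n\tau^{2-2p}\to0$. So the expected number of such groups is of order $n\tau^{-p}\gtrsim1$. With probability bounded away from zero,
$$n\|\Sigma^{1/2}(\widehat\beta_\tau-\widehat\beta_{\rm OLS})\|^2\gtrsim n\tau^{-p}\cdot\frac{\tau^2d}{n}=d\tau^{2-p}\gtrsim1.$$

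(iii) Put $\delta=\sqrt n\,\tau^{1-p}$, which tends to zero. Take $d=\lfloor n/3\rfloor$ blocks of three observations. Each block has its own coefficient and the predictor values
$$(x_1,x_2,x_3)=\big(1,\ \delta,\ \delta/(6\tau)\big).$$
Any remaining rows are zero. Then $1-h\asymp\delta^2$. Since $n\tau^{-2p}\to0$, with probability tending to one no block has two large errors.

The objective separates over blocks. In each block we minimize the residual sum of squares of the retained observations plus $\tau^2$ for each rejection. Retaining the pair $(i,j)$ gives the residual sum of squares
$$\mathrm{RSS}_{ij}=\frac{(x_i\epsilon_j-x_j\epsilon_i)^2}{x_i^2+x_j^2}.$$
A block with no large error rejects nothing, so it agrees with OLS. A block with one large error rejects at most one observation, since rejecting the large error costs $\tau^2+O(1)$. If the first observation is retained, both estimates are at most $7\tau$ in absolute value, so they differ by at most $14\tau$.

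The first observation can be rejected only if the large error is in position 2. Indeed, if it is in position 1, retaining everything costs $o(\tau^2)$. If it is in position 3, then $\mathrm{RSS}_{23}\ge8\tau^2$. So whenever the first observation is rejected, the block estimate is at least $(3-o(1))\tau/\delta$. It then exceeds the OLS estimate by at least $2\tau/\delta$.

Now suppose the large error is in position 2 and $\varsigma_3=1$. Then
$$\mathrm{RSS}_{23}\le\tfrac14+o(1),\qquad\mathrm{RSS}_{13}=1+o(1),\qquad\mathrm{RSS}_{12}\ge8\tau^2,$$
and retaining everything costs at least $\mathrm{RSS}_{12}$. So every minimizer rejects the first observation.

Let $N'$ count the blocks of this last kind, and let $N$ count all large errors. For $u=(1,\dots,1)^{\rm T}$ we obtain
$$u^{\rm T}(\widehat\beta_\tau-\widehat\beta_{\rm OLS})\ge2N'\tau/\delta-14N\tau.$$
Here $\mathbb EN'\asymp\mathbb EN=n\tau^{-p}\gtrsim1$ and $\delta\to0$. With probability bounded away from zero, the right side is therefore at least a constant multiple of $n\tau^{1-p}/\delta=\sqrt n$. Since $u^{\rm T}\Sigma^{-1}u/n\le d\le n$, (3.1) fails. $\square$
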